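# Web Curvature Decides When Second-Derivative Interface Conditions Replace Flux Continuity in Multi-Domain PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-domain physics-informed neural networks (PINNs) couple one network per subdomain through penalties on the interface. Existing error estimates rely on penalizing the jump of the flux or of the gradient. The menu searched by METALIC (Li et al., 2023) also offers the jumps of the pure second derivatives, and we ask whether these can replace the flux. For the Poisson equation, the answer depends on the curvature of the web that the coordinate hyperplanes cut on the interface. On an interface crossing the domain, solution continuity and second-derivative continuity give a full $L^2$ error estimate if this curvature is nonzero somewhere. Otherwise, networks with vanishing loss can stay far from the solution. We prove a corresponding criterion for closed convex interfaces in three dimensions. In every dimension $d\ge3$, an ellipsoid works exactly when it is not aligned with the axes. In the plane, we classify all $2^{10}$ sets of conditions on every closed curve of positive curvature.

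## 1 Introduction

PINNs (Raissi et al., 2019) solve a PDE by minimizing its residual over a neural network. Their multi-domain versions (Jagtap et al., 2020; Jagtap and Karniadakis, 2020) train one network per subdomain and add interface conditions to the loss. Li et al. (2023) observed that accuracy depends strongly on which conditions are used, and trained a bandit to choose among them.

However, little is known about which choices determine the solution at all. Solution continuity together with flux continuity does. The menu of Li et al. also contains continuity of $u_{x_ix_i}$ in each input coordinate, with no mixed derivatives. On a flat interface these terms cannot detect a kink, because an affine jump has no second derivatives. On a curved interface they involve the flux jump. This raises a question that we have not seen asked: *on which interfaces can second-derivative continuity replace flux continuity?*

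Our contributions are as follows.

- **Problem Formulation.** We ask whether the loss bounds the error, with no restriction on the network weights. In each case we treat, either it does so linearly, or vanishing loss is compatible with a fixed error.
- **Method.** We show that the second-derivative conditions force the flux jump to be parallel for a connection on the interface. In three dimensions, its curvature is the Blaschke curvature of a classical 3-web.
- **Theory.** We give necessary and sufficient criteria for interfaces crossing the domain in any dimension, and for closed convex interfaces in dimensions two and three.
- **Examples and Analysis.** Rotating the coordinate axes can turn an inconsistent loss into a stable one. Among analytic closed surfaces of positive curvature, only the sphere fails in every orientation.

## 2 Background

**Multi-Domain PINNs.** Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and let $u\in C^\infty(\overline\Omega)$ solve $\Delta u=h$ in $\Omega$ with $u=g$ on $\partial\Omega$. An interface $\Gamma$ splits $\Omega$ into $\Omega_1$ and $\Omega_2$, with unit normal $n$ pointing out of $\Omega_1$. A candidate is a pair $\hat u_1,\hat u_2\in C^\infty(\overline\Omega)$. We write $\hat u=\hat u_k$ on $\Omega_k$, and call $J=\hat u_1-\hat u_2$ the jump. For a set $\mathcal S$ of interface conditions, the population loss is

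$$\mathcal L_{\mathcal S}=\sum_{k=1}^2\|\Delta\hat u_k-h\|^2_{L^2(\Omega_k)}+\|\hat u-g\|^2_{L^2(\partial\Omega)}+\sum_{I\in\mathcal S}I .$$

Fixed positive weights would not affect our results.

**Interface Conditions.** We use the menu of Li et al. Below, $\|\cdot\|$ is the $L^2(\Gamma)$ norm, and subscripts on $J$ denote partial derivatives.

| Class | Conditions |
|---|---|
| Value | $I_u=\lVert J\rVert^2$, $\;I_{u_{avg}}=\frac14\lVert J\rVert^2$ |
| First-order | $I_c=\lVert\partial_nJ\rVert^2$ (flux), $\;I_{x_i}=\lVert J_i\rVert^2$ |
| Second derivative | $I_{x_ix_i}=\lVert J_{ii}\rVert^2$ |
| Residual | $I_{rc}=\lVert\Delta J\rVert^2$, $\;I_r=\sum_k\lVert\Delta\hat u_k-h\rVert^2$, $\;I_{gr}=\sum_k\lVert\nabla(\Delta\hat u_k-h)\rVert^2$ |

We count $d+1$ *second-order types*: one for each $I_{x_ix_i}$, and one for the whole residual class. We write
$$\mathcal S_2=\{I_u,I_{x_1x_1},\dots,I_{x_dx_d}\}.$$

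**Stability.** We call $\mathcal S$ *stable* if, for every compact $K\subset\Omega\setminus\Gamma$, there is a $C$ such that $\|\hat u-u\|^2_{L^2(K)}\le C\mathcal L_{\mathcal S}$ for all candidates. We call it *inconsistent* if some sequence of pairs of tanh networks has $\mathcal L_{\mathcal S}\to0$ and $\|\hat u-u\|_{L^2(K)}\ge1$ on a fixed such $K$. Stability passes to supersets, and inconsistency to subsets.

## 3 Replacing Flux Continuity

Let $\phi$ be a local defining function of $\Gamma$. Where no component of $n$ vanishes, define the following forms on $\Gamma$:

$$\omega_\phi=\sum_{i=1}^d\frac{\phi_{ii}}{\phi_i}\,dx_i,\qquad \Theta=d\omega_\phi .$$

Since $\omega_{\beta\phi}=\omega_\phi+2\,d\log|\beta|$, the *web curvature* $\Theta$ does not depend on $\phi$. On a graph $x_d=F(x_1,\dots,x_{d-1})$, it is

$$\Theta=\sum_{i<j<d}\partial_i\partial_j\log|F_j/F_i|\;dx_i\wedge dx_j. \tag{1}$$

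To see its role, suppose that $J$ vanishes on $\Gamma$, so that $J=\beta\phi$. Then $J_{ii}=2\beta_i\phi_i+\beta\phi_{ii}$ on $\Gamma$. If these all vanish, then $2\,d\beta+\beta\omega_\phi=0$, and differentiating gives $\beta\,\Theta=0$. So curvature forces the flux jump to vanish.

For $d=3$, formula (1) is, up to sign, the Blaschke curvature of the web of plane sections $x_i=\text{const}$. It vanishes identically exactly when $\Gamma$ is locally of the form $f_1(x_1)+f_2(x_2)+f_3(x_3)=0$ with all $f_i'\ne0$ (Blaschke and Bol, 1938).

### 3.1 Interfaces That Cross the Domain

A *cut* is the part in $\overline\Omega$ of a smooth graph $x_d=F(x_1,\dots,x_{d-1})$ that meets $\partial\Omega$ transversally. We require that it is connected and simply connected, and that no $F_i$ vanishes on it.

**Theorem 3.1.** *Let $\Gamma$ be a cut. If $\Theta\not\equiv0$, there is a $C$ such that all candidates satisfy*
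$$\|\hat u-u\|^2_{L^2(\Omega)}\le C\,\mathcal L_{\mathcal S_2}.$$
*If $\Theta\equiv0$, every set without first-order conditions is inconsistent.*

Thus curvature at a single point gives the same form of $L^2(\Omega)$ estimate as flux continuity.

### 3.2 Closed Interfaces

An *oval* is the smooth boundary of a convex body $\Omega_1\Subset\Omega$ with positive definite second fundamental form. Its Gauss map is a diffeomorphism. The *folds* $Z_i=\{n_i=0\}$ therefore divide it into $2^d$ simply connected *chambers*. A chamber is *flat* if $\Theta$ vanishes identically on it.

**Theorem 3.2.** *Let $\Gamma\subset\mathbb R^3$ be an oval, and let $\mathcal S$ have no first-order condition. Then $\mathcal S$ is stable if all of the following hold, and inconsistent otherwise:*

1. *$\mathcal S$ has a value condition;*
2. *$\mathcal S$ has at least three of the four second-order types;*
3. *none of the eight chambers is flat.*

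**Theorem 3.3.** *Let $\Gamma\subset\mathbb R^d$ be an oval, with $d\ge3$.*

- *(a) If no chamber is flat, then $\mathcal S_2$ is stable.*
- *(b) Let $\Gamma$ be the ellipsoid $(x-x_0)^\top A(x-x_0)=1$. If $A$ is not diagonal, then $\mathcal S_2$ is stable. If $A$ is diagonal, every set without first-order conditions is inconsistent.*
- *(c) If $\Gamma$ is real analytic and not a sphere, then $\mathcal S_2$ is stable for almost every choice of orthonormal axes.*
- *(d) The set $\{I_u,I_{x_1},I_{x_1x_1},I_{rc}\}$ is always stable.*

In the plane $\Theta$ is always zero, and we can classify the whole menu.

**Theorem 3.4.** *Let $\Gamma\subset\mathbb R^2$ be an oval. A set $\mathcal S$ is stable if it has a value condition and one of the following, and inconsistent otherwise:*

1. *$I_c$;*
2. *both $I_{x_1}$ and $I_{x_2}$;*
3. *one of $I_{x_1},I_{x_2}$, and at least two of the three second-order types.*

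Exactly $612$ of the $1024$ sets are stable. The third case shows that residual continuity can be decisive: $\{I_u,I_{x_1},I_{x_1x_1}\}$ is inconsistent, and adding $I_{rc}$ makes it stable. All proofs are in the Appendix.

## 4 Related Work

Flux continuity was introduced in cPINNs (Jagtap et al., 2020), residual continuity in XPINNs (Jagtap and Karniadakis, 2020), and gradient-enhanced residuals by Yu et al. (2022). Hu et al. (2022) studied the generalization of XPINNs. The closest error estimates are those of De Ryck et al. (2024), who penalize the gradient jump, and of Wu et al. (2023) and Hu and Wu (2026), who penalize solution and flux jumps in elliptic interface problems. These works prove sufficiency for one fixed set that contains a first-order condition. Menon et al. (2026) report experiments in which the placement of the interface decides whether training succeeds. We know of no earlier estimate for an elliptic multi-domain loss that uses second derivatives in place of first-order conditions.

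Our tools are classical. Expressing jumps of second derivatives through tangential data goes back to Hadamard (1903), and underlies the immersed interface method (LeVeque and Li, 1994). The vanishing of (1) for $d=3$ is Saint-Robert's criterion from nomography; see Pereira and Pirio (2015) for web geometry. Inverting an underdetermined operator through commutators is an idea found in Gromov (1986, §2.3.8). The logarithmic cutoff in Lemma C.3 is the usual one that proves recurrence of the plane.

## 5 Examples

**The Square.** Li et al. split the unit square along $y=1/2$ and report that METALIC always selected flux continuity for the Poisson equation. This matches an elementary obstruction. Adding $\sin(\pi x)\sinh(\pi\min\{y,1-y\})$ to a candidate changes no term of the loss except $I_c=I_y$.

**A Saddle and a Cylinder.** Let $\Omega$ be a small ball about the origin in $\mathbb R^3$. The saddle $x_3=x_1+x_2+x_1x_2$ has $\Theta\equiv0$, so $\mathcal S_2$ is inconsistent on it. For the parabolic cylinder $x_3=2x_1+x_2+t^2/2$, where $t=x_1+x_2$, we get
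$$\Theta=\big[(2+t)^{-2}-(1+t)^{-2}\big]\,dx_1\wedge dx_2\neq0 .$$
Hence $\mathcal S_2$ is stable on it. Gaussian curvature is therefore not the relevant quantity.

**A Tilted Ball.** On $x_1^2+x_2^2+x_3^2+\varepsilon x_1x_2=1$ with $|\varepsilon|<2$, the set $\mathcal S_2$ is stable if and only if $\varepsilon\ne0$.

## 6 Conclusion

Second-derivative continuity can replace flux continuity, and web curvature determines when. Our results concern the population loss. They do not address sampling or optimization, and the constants are not explicit. We leave open the converse of Theorem 3.3(a) for general ovals with $d\ge4$, and the classification in $d=3$ of sets that mix first- and second-order conditions.

# Appendix

## A Reduction to the Interface

Let $\rho$ be the signed distance to $\Gamma$, with $\nabla\rho=n$ on $\Gamma$. Let $\pi$ be the nearest-point projection and $H=\Delta\rho$. On $\Gamma$ define
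$$a=J,\qquad b=\partial_nJ,\qquad r=\Delta J,$$
$$\tau_i=\mathbf e_i-n_in,\qquad Y_i=n_i\tau_i,\qquad D_i=2Y_i+\operatorname{div}Y_i .$$
Tangent vector fields act as derivatives, and $\operatorname{div}$ is the surface divergence. Since $\tau_in_j=\rho_{ij}$ and $\operatorname{div}\tau_i=-Hn_i$, we have $\operatorname{div}Y_i=\rho_{ii}-Hn_i^2$. Also $\sum_iD_i=0$, and each $D_i$ is formally skew-adjoint.

Expand $J=a\circ\pi+\rho\,b\circ\pi+\frac12\rho^2c\circ\pi+O(\rho^3)$. Up to tangential derivatives of $a$, we find $J_{ii}=2Y_ib+\rho_{ii}b+n_i^2c$ and $r=Hb+c$. Hence

$$J_i=n_ib+\tau_ia,\qquad J_{ii}=D_ib+n_i^2r+P_ia, \tag{2}$$

where $P_i$ is a smooth tangential operator of order at most two. The expansion also shows that every smooth triple $(a,b,r)$ arises from some $J$.

Put $\omega=\omega_\rho$. Direct substitution gives $\omega(Y_i)=\rho_{ii}-Hn_i^2$. Where no $n_i$ vanishes, a tangent field $X$ with Cartesian components $X_i$ equals $\sum_i(X_i/n_i)Y_i$. Therefore

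$$D_X:=2X+\omega(X)=\sum_i\frac{X_i}{n_i}D_i,\qquad [D_X,D_{X'}]-2D_{[X,X']}=2\,\Theta(X,X'). \tag{3}$$

Let $\mathcal I(J)$ be $\sum_{I\in\mathcal S}I$, with $I_r$ replaced by $\|r\|^2$ and $I_{gr}$ by $\|\nabla_\Gamma r\|^2$. Then $\mathcal I\le2\mathcal L_{\mathcal S}$. We call a quantity *controlled* if its absolute value is at most a constant times $\mathcal I(J)^{1/2}$ for all $J$.

On an oval, suppose that $\|a\|$ is controlled. Integrating (2) by parts gives two facts for every $V\in C^\infty(\Gamma)$:

- **(F1)** If $\|J_i\|$ is controlled, so is $\int_\Gamma b\,n_iV$.
- **(F2)** If $\|J_{ii}\|$ and $\|r\|$ are controlled, so is $\int_\Gamma b\,D_iV$.

Write $v_k=\hat u_k-u$ and $v=\hat u-u$. Given $\psi\in L^2(\Omega)$, let $\varphi\in H^2\cap H_0^1(\Omega)$ solve $\Delta\varphi=\psi$. With $\nu$ the outer normal of $\Omega$, Green's formula gives

$$\int_\Omega v\psi=\sum_k\int_{\Omega_k}\varphi\,\Delta v_k+\int_{\partial\Omega}v\,\partial_\nu\varphi+\int_\Gamma(a\,\partial_n\varphi-b\,\varphi). \tag{4}$$

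**Lemma A.1.**

*(i) Let $\Gamma$ be an oval. If $\|a\|$ is controlled, and $\int_\Gamma b\varphi$ is controlled for each $\varphi\in C^\infty(\Gamma)$, then $\mathcal S$ is stable.*

*(ii) Let $\Gamma$ be a cut or an oval. Suppose that jumps $J_m$ satisfy $\mathcal I(J_m)\to0$, $\|a_m\|\to0$ and $b_m\ge0$. Suppose also that $\liminf\int_{\Gamma_0}b_m>0$ for some compact $\Gamma_0\subset\Gamma\cap\Omega$. Then $\mathcal S$ is inconsistent.*

*Proof.* (i) If $\psi\in L^2(K)$, then $\varphi$ is harmonic, hence smooth, near $\Gamma$. So (4) gives $|\int v\psi|\le C_\psi\mathcal L_{\mathcal S}^{1/2}$. By the uniform boundedness principle, the errors with $\mathcal L_{\mathcal S}\le1$ are bounded in $L^2(K)$. The loss is quadratic in $(v_1,v_2)$, so stability follows by scaling.

(ii) Adding a term of order $\rho^3$ to $J_m$, we may assume that $\partial_n\Delta J_m=0$ on $\Gamma$. Choose $q\in C_c^\infty(\Omega_1)$ within $1/m$ of $\Delta J_m$ in $L^2(\Omega_1)$. Choose smooth boundary data within $1/m$ of $J_m\mathbf 1_{\partial\Omega_1}$ in $L^2(\partial\Omega)$. Let $z\in C^\infty(\overline\Omega)$ solve $\Delta z=q$ with these data, and set
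$$v_1=J_m-z,\qquad v_2=-z .$$
Near $\Gamma$ we have $\Delta v_1=\Delta J_m$ and $\Delta v_2=0$. Thus $\mathcal L_{\mathcal S}\le\mathcal I(J_m)+2m^{-2}\to0$.

Fix a nonzero $\psi\ge0$ in $C_c^\infty(\Omega_1)$. The maximum principle gives $\varphi<0$ in $\Omega$, so (4) gives $\liminf\int v\psi>0$. Rescale the errors by a constant. Finally, tanh networks are dense in $C^3$ on compact sets (Pinkus, 1999, Theorem 4.1), and the loss is continuous in $C^3$. ∎

## B Proof of Theorem 3.1

Suppose that $\Theta\equiv0$. Since $\Gamma$ is simply connected, $\omega=-2\,d\log b$ for a smooth $b>0$, and then every $D_ib=0$. The jump with data $(0,b,0)$ has $\mathcal I=0$ for every set without first-order conditions. Apply Lemma A.1(ii).

Now suppose that $\Theta\not\equiv0$. Consider the operator
$$TX=\omega(X)-2\operatorname{div}X$$
from tangent fields in $H_0^2(\Gamma)$ to $H_0^1(\Gamma)$. On a bounded Lipschitz domain, the Euclidean divergence maps $H^2_0$ onto the mean-zero elements of $H_0^1$ (Bogovskii, 1979; Geißert et al., 2006). In graph coordinates, $T$ is a compact perturbation of a multiple of this divergence. Its range is therefore closed.

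A distribution $\beta$ that annihilates the range satisfies $2\,d\beta+\beta\omega=0$. It is then smooth in the interior, and $\beta\Theta=0$. So $\beta$ vanishes at some point, and hence everywhere, by the linear ODE that it satisfies along paths. Thus $T$ is onto and has a bounded right inverse.

Take $\psi\in C_c^\infty(\Omega)$. The function $\varphi$ in (4) is smooth, vanishes on $\partial\Gamma$, and satisfies $\|\varphi\|_{H^2(\Omega)}\le C\|\psi\|_{L^2}$. By the trace theorem, $\varphi|_\Gamma=TX$ for some $X$ with $\|X\|_{H_0^2}\le C\|\psi\|_{L^2}$. By (2) and (3),
$$\int_\Gamma b\varphi=\int_\Gamma D_Xb=\sum_i\int_\Gamma\frac{X_i}{n_i}\,\big(J_{ii}-n_i^2r-P_ia\big).$$
Here $r=\sum_iJ_{ii}$, and $P_i$ can be moved onto $X_i/n_i\in H_0^2$ without boundary terms. So this term of (4) is at most $C\|\psi\|_{L^2}\mathcal L_{\mathcal S_2}^{1/2}$ in absolute value. The other terms obey the same bound by Cauchy–Schwarz and the trace theorem. Taking the supremum over $\psi$ finishes the proof. ∎

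## C Lemmas on Ovals

On the fold $Z_i$ we have $\tau_in_i=\rho_{ii}>0$. The flow of $\tau_i$ thus gives coordinates $(s,y)\in(-\delta,\delta)\times Z_i$, in which $n_i=s\mu$ with $\mu>0$ smooth. The coefficient $\operatorname{div}Y_i$ equals $\mu$ at $s=0$. Hence
$$D_i=2\mu\,\big(s\partial_s+\tfrac12+s\theta\big)$$
for a smooth $\theta$. Put $E=\exp\int_0^s\theta$. For any smooth $\varphi$, the function

$$V(s,y)=\frac1{E(s,y)}\int_0^1t^{-1/2}\Big(\frac{E\varphi}{2\mu}\Big)(ts,y)\,dt \tag{5}$$

is smooth and solves $D_iV=\varphi$ near $Z_i$.

**Lemma C.1.** *If no chamber is flat, then $\mathcal R:=\sum_iD_iC^\infty(\Gamma)$ is all of $C^\infty(\Gamma)$.*

*Proof.* Cutting off (5), we can subtract an element of $D_1C^\infty(\Gamma)$ from $\varphi$ so that the remainder vanishes near $Z_1$. Repeat for $Z_2,\dots,Z_d$. Formula (5) uses only the segment from a point to the fold. So if each cutoff is thin enough, the remainder still vanishes near the earlier folds. It therefore suffices to show that $C_c^\infty(O)\subset\mathcal R$ for each chamber $O$.

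By the first identity in (3), $D_X^*V\in\mathcal R$ for every tangent field $X$ on $O$ and every $V\in C_c^\infty(O)$. Taking adjoints in the second identity gives $\Theta(X,X')V\in\mathcal R$. Call a point *good* if it has a neighborhood $U$ with $C_c^\infty(U)\subset\mathcal R$. Every point where $\Theta\neq0$ is good.

Let $Q\Subset O$ be a coordinate box that contains a good point. Choose a sub-box $Q'$ with $C_c^\infty(Q')\subset\mathcal R$. For a coordinate field $X=\partial_s$, an integrating factor gives $D_X^*V=-\mu_1\partial_s(\mu_2V)$ on $Q$, with $\mu_1,\mu_2>0$. Hence any $\varphi\in C_c^\infty(Q)$ is congruent modulo $\mathcal R$ to
$$\mu_1\,\eta(s)\int(\varphi/\mu_1)\,ds,$$
where $\eta$ has integral one and is supported in the $s$-side of $Q'$. Doing this in each coordinate moves the support into $Q'$. So every point of $Q$ is good.

The good set is thus nonempty, open and closed in $O$. A partition of unity completes the proof. ∎

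**Lemma C.2.** *Let $O$ be a flat chamber, and write $\Gamma$ locally as the graph of $F$ over a coordinate hyperplane. Then $F_{ij}=0$ on $\overline O\cap\{F_i=0\}$ for all $j\ne i$. In particular, $(\rho_{ij})$ is diagonal at each point of $\overline O$ where $n=\pm\mathbf e_k$.*

*Proof.* The Hessian of $F$ is definite, so the $F_i$ are local coordinates, and $O$ is given by sign conditions on them. Multiplying the $(i,j)$ coefficient of (1) by $F_i^2F_j^2$ gives
$$F_i^2(F_jF_{ijj}-F_{ij}F_{jj})-F_j^2(F_iF_{iij}-F_{ii}F_{ij})=0\quad\text{on }\overline O .$$
On the face $F_i=0$ this reads $F_j^2F_{ii}F_{ij}=0$. Here $F_{ii}\neq0$, and $F_j\ne0$ on a dense part of the face. At a point where $\nabla F=0$, the Hessian of $F$ is the second fundamental form up to sign. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Lemma C.3.** *Let $d=3$ and let $O$ be flat. There are $b_M\ge0$ in $C_c^\infty(O)$ with $\liminf\int b_M>0$ and $\|D_ib_M\|^2\le C/M$ for all $i$.*

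*Proof.* Write $\omega=-2\,d\log b_0$ on $O$ with $b_0>0$, so that $D_ib_0=0$. Put $w=-\log|n_1n_2n_3|>1$. We claim that the form $\omega+dw$ is bounded on $O$.

Near a point of $\overline O$, use a graph chart, say $x_3=F(x_1,x_2)$. By Lemma C.2 and Taylor's theorem in the coordinates $(F_1,F_2)$, we have $|F_{12}|\le C|F_1F_2|$ on $O$. Up to a form that is smooth across the folds, $\omega+dw$ equals
$$\frac{F_{11}}{F_1}dx_1+\frac{F_{22}}{F_2}dx_2-d\log|F_1F_2|=-F_{12}\Big(\frac{dx_1}{F_2}+\frac{dx_2}{F_1}\Big).$$
This is bounded, and compactness proves the claim.

The chamber has finite intrinsic diameter, so the claim gives $b_0^2\le Ce^w$. It also gives $|Y_iw|\le C$, since $\omega(Y_i)$ is bounded. Set $b_M=\chi(M^{-1}\log w)\,b_0$. Then
$$\|D_ib_M\|^2\le\frac C{M^2}\int_{O\cap\{M\le\log w\le2M\}}\frac{e^w}{w^2}.$$
On $\{w\le W\}$ every $|n_i|$ is at least $e^{-W}$. Changing variables by the Gauss map therefore gives $\int_{\{w\le W\}}e^w\le CW^2$. Each dyadic range of $w$ thus contributes a bounded amount to the integral above, and there are $O(M)$ such ranges. Finally, $b_M=b_0$ on any fixed compact subset of $O$ for large $M$. ∎

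**Lemma C.4.** *Let $D=D_1$ with $d\ge2$, or $D=n_2^2D_1-n_1^2D_2$ with $d=3$. There are smooth $b_M\ge0$ with $\liminf\int b_M>0$ and $\|Db_M\|^2\le C/M$. In the second case, $n_1^2+n_2^2$ is bounded below on their supports, uniformly in $M$.*

*Proof.* In both cases $D=2Y+\operatorname{div}Y$, with $Y=Y_1$ or
$$Y=n_2^2Y_1-n_1^2Y_2=n_1n_2(n_2\mathbf e_1-n_1\mathbf e_2).$$
The second case uses $Y_1(n_2^2)=2n_1n_2\rho_{12}=Y_2(n_1^2)$.

The field $Y$ vanishes on $Z_1$, so its flow $\Phi_t$ preserves $\{n_1>0\}$. On that set $Yx_1\ge0$, strictly inside the chambers. A small enough closed ball $B$ in one of these chambers therefore satisfies $\Phi_t(B)\cap B=\emptyset$ for $|t|\ge1$.

The operators $U_tb=(b\circ\Phi_t)(\operatorname{Jac}\Phi_t)^{1/2}$ form a positivity-preserving unitary group with generator $D/2$. Take a smooth nonzero $b_0\ge0$ supported in $B$, and set
$$b_M=\int\chi(|t|/M)\,U_tb_0\,dt\;\ge\int_{-1}^1U_tb_0\,dt .$$
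Integration by parts gives $Db_M=-2\int\partial_t[\chi(|t|/M)]\,U_tb_0\,dt$. Since $U_tb_0\perp U_{t'}b_0$ for $|t-t'|\ge1$, we get $\|Db_M\|^2\le C/M$.

In the second case the flow preserves $x_3$. So the supports stay in a fixed closed band that avoids the two points where $n=\pm\mathbf e_3$. ∎

## D Proofs of Theorems 3.2–3.4

On an oval, a set without a value condition is inconsistent. Indeed, $\hat u_1=u+1$ and $\hat u_2=u$ have zero loss, and can be approximated by networks. From now on we assume a value condition.

### D.1 Proof of Theorem 3.3

(a) All $\|J_{ii}\|$ are controlled, and hence so is $\|r\|$. Combine Lemma C.1, (F2) and Lemma A.1(i).

(b) Suppose that $A_{ij}\ne0$ for some $i\ne j$, and pick $k\notin\{i,j\}$. At both points where $n=\pm\mathbf e_k$, the entry $\rho_{ij}$ is a nonzero multiple of $A_{ij}$. Every chamber has one of these points in its closure. By Lemma C.2 no chamber is flat, and (a) applies.

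Suppose instead that, after a translation, $\Gamma=\{\phi=0\}$ with $\phi=\sum_i\lambda_ix_i^2-1$. For $\varepsilon>0$, let $f_i$ be the convolution of $|x|^{-1/2}$ with the centered Gaussian density $\gamma$ of variance $\sigma_i^2=\varepsilon/(4\lambda_i)$. The operator $2x\partial_x+1$ annihilates the distribution $|x|^{-1/2}$, and $x\gamma=-\sigma_i^2\gamma'$. Together these give
$$2\sigma_i^2f_i''+2xf_i'+f_i=0 .$$
Set $J=(\phi+\varepsilon)\prod_if_i(x_i)$. On $\Gamma$,
$$J_{ii}=2\lambda_i\big(2\sigma_i^2f_i''+2x_if_i'+f_i\big)\prod_{j\ne i}f_j=0,$$
and so $r=0$.

By scaling, $f_i(x)\asymp(|x|+\sqrt\varepsilon)^{-1/2}$ and $|f_i'|\le C\varepsilon^{-1/2}f_i$. Near any point of $\Gamma$, one coordinate is bounded away from zero and the others form a chart. Therefore, for small $\varepsilon$,
$$\|a\|^2\le C\varepsilon^2\log^{d-1}(1/\varepsilon),\qquad b=\big(|\nabla\phi|+O(\sqrt\varepsilon)\big)\prod_if_i\ge c>0 .$$
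Apply Lemma A.1(ii) as $\varepsilon\to0$.

(c) For $R\in SO(d)$, evaluate the second fundamental form on $(R\mathbf e_1,R\mathbf e_2)$ at the points where $n=\pm R\mathbf e_3$. This gives two real analytic functions of $R$. If either vanishes identically, every point of $\Gamma$ is umbilic, and $\Gamma$ is a sphere. Otherwise both are nonzero for almost every $R$, and Lemma C.2 and (a) apply.

(d) By (5), every smooth $\varphi$ can be written as $D_1V+n_1V'$ with $V,V'$ smooth. Use (F1), (F2) and Lemma A.1(i). This argument also works for $d=2$. ∎

### D.2 Proof of Theorem 3.2

*Inconsistency.* In each case we apply Lemma A.1(ii) with $a=0$.

- If a chamber is flat, take $b_M$ from Lemma C.3 and $r=0$.
- If the second-order types are at most $I_{x_1x_1}$ and the residual type, take $b_M$ from Lemma C.4 with $D=D_1$, and $r=0$.
- If they are at most $I_{x_1x_1}$ and $I_{x_2x_2}$, use the second case of Lemma C.4 and set $r=-(D_1b_M+D_2b_M)/(n_1^2+n_2^2)$. By (2), $J_{11}=-J_{22}=Db_M/(n_1^2+n_2^2)$, which tends to zero in $L^2$.

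Up to permuting the axes, these cover every failure of conditions 2 and 3.

*Stability.* It suffices to control $\|r\|$. Then the identity $r=\sum_iJ_{ii}$ controls all $\|J_{ii}\|$, and the proof of Theorem 3.3(a) applies. Control of $\|r\|$ is immediate unless the only available conditions of second-order type are, say, $I_{x_1x_1}$, $I_{x_2x_2}$ and $I_{gr}$.

In that case, let $\bar r$ be the mean of $r$. The Poincaré inequality controls $\|r-\bar r\|$. Suppose that $\bar r$ is not controlled. Then there are jumps $J_m$ with $\bar r=1$ and $\mathcal I(J_m)\to0$. By (2), $D_ib_m\to-n_i^2$ in distributions for $i=1,2$. Since $D_3=-D_1-D_2$, Lemma C.1 shows that $b_m$ converges to a distribution $\beta$, with
$$D_1\beta=-n_1^2,\qquad D_2\beta=-n_2^2 .$$
By (3), the form $2\,d\beta+\beta\omega$ is smooth on each chamber, and hence so is $\beta$.

Work near a point of $Z_1$ with $n_2n_3\neq0$, in the coordinates $(s,y)$, on the side $s>0$. Formula (5) gives a solution $\beta_1$ of $D_1\beta_1=-n_1^2$ that is $s^2$ times a smooth function. The difference solves the homogeneous equation, so
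$$\beta=\beta_1+s^{-1/2}k(y)/E$$
with $k$ smooth. Consequently $D_2\beta=O(s)+s^{-3/2}k_1$, with $k_1$ smooth up to $s=0$. By Taylor's theorem, this either tends to zero or is unbounded as $s\downarrow0$. Both contradict $D_2\beta=-n_2^2$. ∎

### D.3 Proof of Theorem 3.4

*Stability.* In cases 1 and 2, $\|b\|$ is controlled directly, so Lemma A.1(i) applies.

In case 3, say $I_{x_1}\in\mathcal S$. If $\|r\|$ is controlled, then so are $\|J_{11}\|$ and $\|J_{22}\|$, and the proof of Theorem 3.3(d) applies. It remains to control $\|r\|$ when the two types are supplied by $I_{x_jx_j}$ and $I_{gr}$. Choose $V$ supported away from $Z_1$ with $\int Vn_j^2\ne0$. By (2),
$$\int_\Gamma Vn_j^2\,r=\int_\Gamma V(J_{jj}-P_ja)+\int_\Gamma b\,D_jV .$$
The function $D_jV$ is a smooth multiple of $n_1$, so the right side is controlled by (F1). The Poincaré inequality then controls $\bar r$, and hence $\|r\|$.

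*Inconsistency.* Suppose that there is no first-order condition. Take $a=r=0$ and $b_M$ from Lemma C.4 with $D=D_1$. Then $J_{11}=-J_{22}=D_1b_M\to0$ in $L^2$.

Otherwise, up to symmetry, $I_{x_1}$ is the only first-order condition and there is at most one second-order type. Take $a=0$ and a smooth $b_m$ supported in $\{1/m<n_1<2/m\}$, with $0\le b_m\le Cm$ and $\int b_m=1$. Then
$$\|J_1\|^2=\|n_1b_m\|^2\le C/m .$$
If the type is $I_{x_jx_j}$, set $r=-D_jb_m/n_j^2$, which is smooth and makes $J_{jj}=0$. If not, set $r=0$.

In both situations Lemma A.1(ii) applies. ∎
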